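# Sharp error bounds for variable KM-like algorithms in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latif, Sahu and Ansari proved that a variable KM-like algorithm converges strongly in a Hilbert space if the perturbed nonexpansive mappings converge uniformly on a ball and their errors are summable at one point, the limit of the regularization curve. We study how far this theorem extends to Banach spaces, assuming that the curve converges. We bound the asymptotic error by an explicit modulus of the norm. In every space of finite dimension at least two, this bound is the exact worst-case error. For an arbitrary Banach space $X$ and $1<p<\infty$, we prove a lower bound in $X\oplus_pX$ and $L^p([0,1];X)$. It shows that the theorem holds in these spaces if and only if the norm of $X$ is uniformly Gâteaux differentiable. Finally, we construct a uniformly convex, Fréchet smooth renorming $X$ of $\ell^2$ such that the theorem holds in $X$ but fails in $X\oplus_2X$. In the latter space, summability at every fixed point restores convergence.

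**MSC:** 47H09; 47H10; 47J26; 46B20

**Keywords:** variable KM-like algorithm; viscosity approximation; lower bounds; uniformly Gâteaux differentiable norm

## 1 Introduction

Many inverse problems, including the split feasibility problem, reduce to the equation
$$x=Tx, \tag{1.1}$$
where $T$ is a nonexpansive self-mapping of a closed convex set $C$. Its solution set $F(T)$ may be large. A contraction $f$ selects a solution $x^*$ as the limit, for $t\downarrow0$, of the regularization curve
$$z_t=tfz_t+(1-t)Tz_t. \tag{1.2}$$
If $F(T)\ne\emptyset$, the curve converges in Hilbert spaces and in uniformly smooth Banach spaces [2–4].

Shioji and Takahashi [5] and Suzuki [6] passed from convergence of (1.2) to convergence of explicit Halpern-type iterations. Aoyama, Kimura, Takahashi and Toyoda [7] treated the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n \tag{1.3}$$
in uniformly convex spaces. They assumed that the differences $T_{n+1}-T_n$ are summable uniformly on bounded sets and that the limit $T$ satisfies $F(T)=\bigcap_nF(T_n)$. Takahashi [8] and Aoyama and Toyoda [9] obtained further theorems for sequences of mappings. The theorems of [5–9] assume that the norm is uniformly Gâteaux differentiable.

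López, Martín and Xu [10] allowed perturbations $T_n$ that move the fixed points of $T$, provided that $\sum_n\|T_nq-q\|<\infty$ for every $q\in F(T)$. Latif, Sahu and Ansari [1] then introduced the *variable KM-like algorithm*
$$\begin{cases}x_1\in C,\\ y_n=\alpha_nf_nx_n+(1-\alpha_n)T_nx_n,\\ x_{n+1}=(1-\beta_n)x_n+\beta_nQy_n,\end{cases} \tag{1.4}$$
where $Q$ is the metric projection of a Hilbert space onto $C$. Their main theorem needs summability only at the single point $x^*$. On a ball around that point, $T_n$ must converge uniformly to $T$, but no rate is required. Remark 3.3 of [1] singles out this one-point condition as an improvement on [10].

We ask which norms permit this improvement, and how large the error is when the norm does not. Section 2 states the hypotheses, which include convergence of the regularization curve, and defines two moduli $\sigma_E\le\omega_E$ of a Banach space $E$. Section 3 contains the main results, and Section 4 gives a planar example. We prove the following.

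(i) If $\dim E\ge2$ and $f$ is a $\kappa$-contraction, then
$$\limsup_{n\to\infty}\|x_n-x^*\|\le\frac{\sigma_E(fx^*-x^*)}{1-\kappa}.$$
In finite dimensions this is the exact worst-case error, for every norm and every vector $fx^*-x^*$.

(ii) For every Banach space $X$ and $1<p<\infty$, the worst-case error in $X\oplus_pX$ along the vectors $(h,-h)$ is determined by $\omega_X(h)$ up to a factor of two. Both constants in this estimate are best possible.

(iii) The theorem of [1] holds in $X\oplus_pX$, or in $L^p([0,1];X)$, if and only if the norm of $X$ is uniformly Gâteaux differentiable. In $L^p([0,1];X)$, with $X$ uniformly convex, the same condition is necessary for the conclusion of [7].

(iv) There is a uniformly convex, Fréchet smooth space in which summability at all fixed points gives convergence, while summability at $x^*$ does not.

We are not aware of earlier lower bounds of this kind for the theorems of [1, 7–10].

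## 2 Preliminaries

All spaces are real and nonzero, and $E$ is a Banach space of dimension at least two. We write $B_{E^*}$ for the dual unit ball. A functional $\phi\in B_{E^*}$ *norms* $x$ if $\phi(x)=\|x\|$. We put $s_+=\max\{s,0\}$ and
$$\mathcal D_B(S,T)=\sup_{x\in B}\|Sx-Tx\|,\qquad B_r[x]=\{y\in C:\|y-x\|\le r\}.$$

Let $C\subseteq D$ be nonempty closed convex subsets of $E$, and let $Q:D\to C$ be a nonexpansive retraction. Let $T,T_n:C\to C$ be nonexpansive, and let $f:C\to D$ be a $\kappa$-contraction with $0\le\kappa<1$. As in [1], the mappings $f_n:C\to D$ satisfy
$$\|f_nx-f_ny\|\le k_n\|x-y\|+a_n,$$
where $k_n\in[0,1)$, $k_n\to\kappa$, $a_n\ge0$ and $a_n\to0$. Let $\alpha_n,\beta_n\in(0,1]$ and put $\tau_n=\alpha_n\beta_n$.

**Definition 2.1** These data, together with $x_1\in C$, are *admissible* if the following conditions hold:

(P) the curve $z_t=tfQz_t+(1-t)TQz_t$ in $D$ converges strongly to a point $x^*$ as $t\downarrow0$;

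(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(C3) $f_nx^*\to fx^*$;

(C4) $\sum_n\epsilon_n<\infty$, where $\epsilon_n=(1-\alpha_n)\|T_nx^*-x^*\|$;

(C5) $\mathcal D_{B_R[x^*]}(T_n,T)\to0$, where
$$R=\max\Bigl\{\|x_1-x^*\|,\ \sup_n\frac{\|f_nx^*-x^*\|+a_n}{1-k_n}\Bigr\}+\sum_n\epsilon_n.$$

Condition (P) gives $x^*=TQx^*$, so $x^*\in F(T)$. Conditions (C1)–(C5) are those of [1].

We say that $E$ has the *one-point property* if (1.4) converges strongly to $x^*$ for all admissible data. It has the *all-point property* if this holds for all admissible data that also satisfy

(C4′) $\sum_n\|T_nq-q\|<\infty$ for every $q\in F(T)$.

In a Hilbert space $H$, take $D=H$ and $Q=P_C$. If $F(T)\neq\emptyset$, then (P) holds with $x^*=P_{F(T)}fx^*$ by [3, 4]. The one-point property is therefore the Banach space form of [1, Theorem 3.2].

Fix $\kappa$ and sequences $\{\alpha_n\},\{\beta_n\}$ satisfying (C1) and (C2). For $u\in E$, the *worst-case error* is
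$$\mathcal E_E(u)=\sup\ \limsup_{n\to\infty}\|x_n-x^*\|,$$
where the supremum runs over all admissible data with these parameters and with $fx^*-x^*=u$.

We now define the two moduli. Put
$$\rho_E(u)=\sup_{\|e\|=1}\bigl(\|e+u\|+\|e-u\|-2\bigr),\qquad \omega_E(u)=\lim_{s\downarrow0}\frac{\rho_E(su)}{s}.$$
By convexity, the quotient is nondecreasing in $s$ and lies in $[0,2\|u\|]$. The norm is uniformly Gâteaux differentiable exactly when $\omega_E\equiv0$; see [11].

Call two sequences $\{\phi_n\},\{\psi_n\}$ in $B_{E^*}$ *adjacent* if $\|\phi_n+\psi_n\|\to2$. Define
$$\sigma_E(u)=\sup\Bigl\{\limsup_n\phi_n(u):\ \{\phi_n\},\{\psi_n\}\text{ adjacent},\ \limsup_n\psi_n(u)\le0\Bigr\}.$$
Some unit functional vanishes at $u$, so $0\le\sigma_E(u)\le\|u\|$.

The first lemma is a quantitative form of Šmulian's criterion [11].

**Lemma 2.2** *Let $u\in E$.*

(a) *Adjacent sequences satisfy $\limsup_n(\phi_n-\psi_n)(u)\le\omega_E(u)$. Hence $\sigma_E(u)\le\omega_E(u)$.*

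(b) *There are unit vectors $e_k$ and functionals $\phi_k,\psi_k\in B_{E^*}$ with $\phi_k(e_k)\to1$, $\psi_k(e_k)\to1$ and $(\phi_k-\psi_k)(u)\to\omega_E(u)$.*

*Proof* (a) Choose unit vectors $e_n$ with $(\phi_n+\psi_n)(e_n)\to2$. For $s>0$,
$$2+\rho_E(su)\ge(\phi_n+\psi_n)(e_n)+s(\phi_n-\psi_n)(u).$$
Let $n\to\infty$, divide by $s$, and let $s\downarrow0$.

(b) Choose unit vectors $e_k$ with
$$\|e_k+u/k\|+\|e_k-u/k\|\ge2+\omega_E(u)/k-1/k^2.$$
Let $\phi_k$ and $\psi_k$ norm $e_k+u/k$ and $e_k-u/k$, respectively. Their values at $e_k$ lie in $[1-2\|u\|/k,1]$, and $(\phi_k-\psi_k)(u)\ge\omega_E(u)-1/k$. Now use (a). □

**Example 2.3** Let $E=\ell_\infty^2$. Cluster pairs of adjacent sequences lie on a common edge of the $\ell_1^2$ unit ball. Lemma 2.2 gives $\sigma_E(h)=\omega_E(h)=1$ for $h=(1,0)$. For $h=(1,-1)$, we have $\sigma_E(h)=1$ and $\omega_E(h)=2$.

**Lemma 2.4** *Let $E=L^p(\mu;X)$, where $X$ is a Banach space, $\mu$ is a probability measure and $1<p<\infty$. Then $\omega_E(g)\le\|\omega_X\circ g\|_{L^p}$ for all $g\in E$.*

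*Proof* Let $\|v\|_E=1$ and $s>0$. Define scalar functions $a=\|v\|_X$ and $a^\pm=\|v\pm sg\|_X-a$, so that $|a^\pm|\le s\|g\|_X$. Since scalar $L^p$ is uniformly smooth,
$$\|v+sg\|_E+\|v-sg\|_E-2=\int a^{p-1}(a^++a^-)\,d\mu+o(s),$$
uniformly in $v$. The set $\{a<\sqrt s\}$ contributes at most $2s^{(p+1)/2}\|g\|_E=o(s)$. On its complement,
$$a^++a^-\le a\,\rho_X(sg/a)\le s\,\frac{\rho_X(\sqrt s\,g)}{\sqrt s}.$$
Hölder's inequality and dominated convergence finish the proof. □

We also use three known results.

**Lemma 2.5** ([12, Lemma 2.2]) *Let $\{v_n\}$ and $\{v_n'\}$ be bounded sequences in a Banach space with $v_{n+1}=(1-\beta_n)v_n+\beta_nv_n'$, where (C2) holds. If $\limsup_n(\|v'_{n+1}-v'_n\|-\|v_{n+1}-v_n\|)\le0$, then $v_n'-v_n\to0$.*

**Lemma 2.6** *Suppose that $s_n,c_n\ge0$, $\gamma_n\in(0,1]$, $\sum_n\gamma_n=\infty$, $\sum_nc_n<\infty$ and*
$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_nb_n+c_n.$$
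*Then $\limsup_ns_n\le(\limsup_nb_n)_+$.*

This is [1, Lemma 2.4(b)] applied to a tail of $(s_n-b)_+$, for each $b>(\limsup_nb_n)_+$.

**Lemma 2.7** (Browder [13]) *Let $T$ be nonexpansive on a closed convex subset of a uniformly convex Banach space. If $v_n\rightharpoonup q$ and $v_n-Tv_n\to0$, then $Tq=q$.*

## 3 Error analysis of the variable KM-like algorithm

We first freeze the anchor, following an idea of Suzuki [14]. Given admissible data, define
$$v_1=x_1,\qquad w_n=\alpha_nfx^*+(1-\alpha_n)T_nv_n,\qquad v_{n+1}=(1-\beta_n)v_n+\beta_nQw_n. \tag{3.1}$$

**Proposition 3.1** *For admissible data, the sequences (3.1) have the following properties.*

(a) *$v_n\in B_R[x^*]$ for all $n$, and $w_n-v_n$, $v_n-Tv_n$ and $w_n-TQw_n$ tend to zero.*

(b) *$\limsup_n\|x_n-x^*\|\le(1-\kappa)^{-1}\limsup_n\|v_n-x^*\|$.*

*Proof* (a) The triangle inequality gives
$$\|v_{n+1}-x^*\|\le(1-\tau_n)\|v_n-x^*\|+\tau_n\|fx^*-x^*\|+\epsilon_n.$$
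By (C3), $\|fx^*-x^*\|$ does not exceed the supremum in the definition of $R$. Induction gives $v_n\in B_R[x^*]$.

By (C1) and (C5), $w_n-Tv_n\to0$. Hence $\|Qw_{n+1}-Qw_n\|\le\|v_{n+1}-v_n\|+o(1)$, and Lemma 2.5 gives $Qw_n-v_n\to0$. The three limits follow from
$$\|Qw_n-Tv_n\|\le\|w_n-Tv_n\|,\qquad \|TQw_n-Tv_n\|\le\|Qw_n-v_n\|.$$

(b) The numbers $d_n=\|x_n-v_n\|$ satisfy
$$d_{n+1}\le\bigl(1-(1-k_n)\tau_n\bigr)d_n+\tau_n\bigl(k_n\|v_n-x^*\|+a_n+\|f_nx^*-fx^*\|\bigr).$$
By Lemma 2.6, $\limsup_nd_n\le\frac{\kappa}{1-\kappa}\limsup_n\|v_n-x^*\|$, which proves (b). □

### 3.1 An upper bound

**Theorem 3.2** *For all admissible data in $E$, the sequence (1.4) satisfies*
$$\limsup_{n\to\infty}\|x_n-x^*\|\le\frac{\sigma_E(fx^*-x^*)}{1-\kappa}.$$
*In particular, $E$ has the one-point property if $\sigma_E\equiv0$, and hence if its norm is uniformly Gâteaux differentiable.*

*Proof* Translate so that $x^*=0$. Put $u=f0$ and $W=TQ$.

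*Step 1: Functionals supplied by the curve.* Choose $t_n\in(0,1)$ with $t_n\to0$ and $\|w_n-Ww_n\|/t_n\to0$. Let $\psi_n$ norm $w_n-z_{t_n}$. With $t=t_n$, apply $\psi_n$ to
$$w_n-z_t=t(w_n-fQz_t)+(1-t)(w_n-Ww_n)+(1-t)(Ww_n-Wz_t).$$
Since $W$ is nonexpansive, we obtain
$$t_n\,\psi_n(fQz_{t_n}-z_{t_n})\le\|w_n-Ww_n\|.$$
By (P), $z_{t_n}\to0$ and $fQz_{t_n}\to u$. Therefore
$$\limsup_n\psi_n(u)\le0,\qquad \psi_n(w_n)-\|w_n\|\to0. \tag{3.2}$$

*Step 2: An alternative.* Fix $b>\sigma_E(u)$ and let $\phi_n$ norm $w_n$. For all large $n$, either $\|w_n\|\le b$ or $\phi_n(u)\le b$. Indeed, suppose that both fail along a subsequence. Evaluating at $w_n/\|w_n\|$ and using (3.2), we see that $\{\phi_n\}$ and $\{\psi_n\}$ are adjacent along it. This gives $\sigma_E(u)\ge b$, a contradiction.

*Step 3: The error estimate.* If $\phi_n(u)\le b$, then
$$\|w_n\|=\phi_n(w_n)\le\alpha_nb+(1-\alpha_n)\|v_n\|+\epsilon_n.$$
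Put $s_n=(\|v_n\|-b)_+$. In either case of Step 2, $(\|w_n\|-b)_+\le(1-\alpha_n)s_n+\epsilon_n$. Since $\|Qw_n\|\le\|w_n\|$, convexity yields
$$s_{n+1}\le(1-\tau_n)s_n+\epsilon_n$$
for all large $n$. Thus $s_n\to0$. Let $b\downarrow\sigma_E(u)$ and apply Proposition 3.1(b). □

**Remark 3.3** Comparison with the regularization curve is the method of [5, 6]. The uniformly Gâteaux differentiable case of Theorem 3.2 is what that method and [1] lead one to expect. The content of the theorem is the estimate for arbitrary norms, whose sharpness we prove next.

### 3.2 Lower bounds

All the lower bounds come from one construction. The mapping $T$ erases the component contributed by the anchor. The perturbation keeps a small amount of this component and slowly transfers it to a direction in which $T$ has almost no effect.

**Proposition 3.4** *Let $Y_0$ be a closed subspace of $E$, let $u\notin Y_0$, and let $L:Y_0\to Y_0$ be linear with*
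$$\max\{\|Lm\|,\|Lm+\xi u\|\}\le\|m+\xi u\|\qquad(m\in Y_0,\ \xi\in\mathbb R). \tag{3.3}$$
*Suppose that unit vectors $m_k\in Y_0$ and functionals $\Phi_k\in B_{E^*}$ satisfy*
$$Lm_k=\ell_km_k,\qquad \ell_k\to1,\qquad \Phi_k(m_k)\to1,\qquad \Phi_k(u)\to b>0. \tag{3.4}$$
*Let $\kappa\in[0,1)$ and $\alpha_n,\beta_n\in(0,1]$, with $\alpha_n\to0$ and $\sum_n\tau_n=\infty$. Put $r=\|u\|/(1-\kappa)$ and $\lambda_n=(2\sup_{j\ge n}\alpha_j)^{1/2}$. Let $C=D$ be the closed ball of radius $r$ about $0$ in $Y_0\oplus\mathbb Ru$, and set*
$$Q=I,\qquad f_nx=fx=u+\kappa x,\qquad T(m+\xi u)=Lm.$$

(a) *Condition (P) holds with $x^*=0$. If $T_n=T$ for all $n$, then (1.4) converges to $0$.*

(b) *There are nonexpansive mappings $T_n:C\to C$, infinitely many of them equal to $T$, such that*
$$T_n0=0,\qquad \mathcal D_C(T_n,T)\le3r\lambda_n,\qquad \sum_n\mathcal D_C(T_{n+1},T_n)<\infty,$$
*and, for every $x_1\in C$, the sequence (1.4) satisfies*
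$$\liminf_n\|x_n\|=0,\qquad \limsup_n\|x_n\|\ge\frac b{1-\kappa}.$$

*Proof* (a) Both $f$ and $T$ map $C$ into itself, and $T$ is nonexpansive by (3.3). The curve is $z_t=tu/(1-\kappa t)$, which tends to $0$.

For any nonexpansive $T_n$, the $n$th step of (1.4) has Lipschitz constant at most $1-(1-\kappa)\tau_n$. Hence two orbits started at time $N$ and driven by the same mappings satisfy
$$\|x_M-x_M'\|\le2r\prod_{n=N}^{M-1}\bigl(1-(1-\kappa)\tau_n\bigr)\longrightarrow0\qquad(M\to\infty). \tag{3.5}$$
If $T_n=T$, the orbit started from $0$ at time $N$ is $\xi_nu$, where $\{\xi_n\}$ is bounded and nonnegative and
$$\xi_{n+1}=(1-\beta_n)\xi_n+\beta_n\alpha_n(1+\kappa\xi_n).$$
Lemma 2.6 gives $\xi_n\to0$. By (3.5), $x_M\to0$ uniformly in $x_N\in C$.

(b) *Step 1: The perturbations.* Let $\pi_n$ be the nearest-point projection of $\mathbb R$ onto $[-\lambda_n,\lambda_n]$. When $\lambda_n\le1$, define
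$$S_{n,k}(m+\xi u)=(1-\lambda_n)\bigl(Lm+\pi_n(\xi)u\bigr)+\lambda_n\Phi_k(m+\xi u)\,m_k.$$
For any $\xi,\xi'$, we have $\pi_n(\xi)-\pi_n(\xi')=\vartheta(\xi-\xi')$ for some $\vartheta\in[0,1]$. By (3.3) and convexity, $m+\xi u\mapsto Lm+\pi_n(\xi)u$ is nonexpansive. So $S_{n,k}$ is nonexpansive. It fixes $0$ and therefore preserves $C$. Since $\|u\|\le r$ and $\{\lambda_n\}$ is nonincreasing,
$$\mathcal D_C(S_{n,k},T)\le3r\lambda_n,\qquad \mathcal D_C(S_{n+1,k},S_{n,k})\le3r(\lambda_n-\lambda_{n+1}). \tag{3.6}$$

*Step 2: The loss caused by $\pi_n$ is summable.* Fix $N$ with $\lambda_N\le1$. Start from $0$ at time $N$ and use $T_n=S_{n,k}$. The orbit has the form $\eta_{n,k}m_k+\xi_nu$, where
$$\xi_{n+1}=(1-\beta_n)\xi_n+\beta_n\bigl[\alpha_n(1+\kappa\xi_n)+(1-\alpha_n)(1-\lambda_n)\pi_n(\xi_n)\bigr]. \tag{3.7}$$
In particular, $\xi_n$ does not depend on $k$.

If $0\le\xi_n\le1$, the bracket lies between $0$ and $2\alpha_n+\lambda_n-\lambda_n^2\le\lambda_n$. By induction, $0\le\xi_n\le1$ for all $n\ge N$. The numbers $d_n=\xi_n-\pi_n(\xi_n)=(\xi_n-\lambda_n)_+$ therefore satisfy
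$$d_N=0,\qquad d_{n+1}\le(1-\beta_n)d_n+\lambda_n-\lambda_{n+1}.$$
Summing gives $\sum_{n\ge N}\beta_nd_n\le\lambda_N$.

*Step 3: The orbit leaves the origin.* The coefficient of $m_k$ in $S_{n,k}(\eta m_k+\xi u)$ is
$$\bigl((1-\lambda_n)\ell_k+\lambda_n\Phi_k(m_k)\bigr)\eta+\lambda_n\Phi_k(u)\xi.$$
By (3.4) and induction on $n$, the limit $\eta_n=\lim_k\eta_{n,k}$ exists and satisfies
$$\eta_{n+1}=(1-\beta_n)\eta_n+\beta_n\bigl[\alpha_n\kappa\eta_n+(1-\alpha_n)(\eta_n+\lambda_nb\xi_n)\bigr].$$
Put $\zeta_n=\eta_n+b\xi_n=\lim_k\Phi_k(\eta_{n,k}m_k+\xi_nu)$. Adding $b$ times (3.7), we get
$$\zeta_{n+1}=\bigl(1-(1-\kappa)\tau_n\bigr)\zeta_n+\tau_nb-b(1-\alpha_n)(1-\lambda_n)\beta_nd_n.$$
By Step 2 and Lemma 2.6, $|\zeta_n-b/(1-\kappa)|\to0$.

Let $\epsilon>0$. Together with (3.5), this shows that for every sufficiently large $M$ there is a $k$ such that using $T_n=S_{n,k}$ for $N\le n<M$ gives
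$$\|x_M\|\ge\frac b{1-\kappa}-\epsilon\qquad\text{for every }x_N\in C. \tag{3.8}$$

*Step 4: Joining the blocks.* We choose $1<N_1<N_2<\cdots$ inductively, with $\lambda_{N_j-1}\le2^{-j}$. Put $T_n=T$ for $n<N_1$.

For odd $j$, use Step 3 on $[N_j,N_{j+1})$, so that (3.8) holds with $M=N_{j+1}$ and $\epsilon=1/j$. For even $j$, put $T_n=T$ on $[N_j,N_{j+1})$. By the proof of (a), we can take this block so long that $\|x_{N_{j+1}}\|\le1/j$ for every $x_{N_j}\in C$.

The assertions about $\{x_n\}$ follow. By (3.6), the changes of $T_n$ within blocks total at most $3r\lambda_{N_1}$. The change at $N_j$ is at most $6r2^{-j}$. □

Under (C1) and (C2), the data in Proposition 3.4(b) are admissible, with $fx^*-x^*=u$.

**Theorem 3.5** *Fix $\kappa\in[0,1)$ and any parameters satisfying (C1) and (C2).*

(a) *If $2\le\dim E<\infty$, then*
$$\mathcal E_E(u)=\frac{\sigma_E(u)}{1-\kappa}\qquad\text{for every }u\in E.$$

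(b) *Let $X$ be a Banach space and $1<p<\infty$. Let $\mu$ be a probability measure carrying a function $\varepsilon$ that takes each of the values $\pm1$ with probability $1/2$. For $E=L^p(\mu;X)$ and every $h\in X$,*
$$\frac{\omega_X(h)}{2(1-\kappa)}\le\mathcal E_E(\varepsilon h)\le\frac{\omega_X(h)}{1-\kappa}. \tag{3.9}$$
*Each inequality is an equality for some $X$ and $h$ with $\omega_X(h)>0$.*

(c) *If $E=L^p([0,1];X)$ and $\omega_X(h)>0$, then Proposition 3.4 applies with $b=\omega_X(h)/2$ in such a way that*
$$F(T)=\bigcap_nF(T_n)=\{0\}.$$

*Proof* (a) By Theorem 3.2, we may assume that $\sigma_E(u)>0$. By compactness, there are $\phi,\psi\in B_{E^*}$ and a unit vector $e$ with
$$\phi(e)=\psi(e)=1,\qquad \psi(u)\le0,\qquad \phi(u)=\sigma_E(u).$$
Some convex combination $\chi$ of $\phi$ and $\psi$ has $\chi(u)=0$. Since $\chi(e)=1$, we have $u\notin\mathbb Re$ and $\|se\|=|\chi(se+\xi u)|\le\|se+\xi u\|$. Apply Proposition 3.4 with $Y_0=\mathbb Re$, $L=I$, $m_k=e$ and $\Phi_k=\phi$.

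(b) The upper bound follows from Theorem 3.2 and Lemmas 2.2 and 2.4.

For the lower bound, assume that $\omega_X(h)>0$, and take $e_k,\phi_k,\psi_k$ from Lemma 2.2(b) for $X$ and $h$. Let $Y_0$ consist of the constant functions, and put $u=\varepsilon h$, $L=I$ and $m_k=e_k$. Condition (3.3) holds because integration is a contraction. Define
$$\Phi_k(g)=\int_{\{\varepsilon=1\}}\phi_k(g)\,d\mu+\int_{\{\varepsilon=-1\}}\psi_k(g)\,d\mu.$$
Then $\|\Phi_k\|\le1$ and
$$\Phi_k(m_k)=\tfrac12(\phi_k+\psi_k)(e_k)\to1,\qquad \Phi_k(u)=\tfrac12(\phi_k-\psi_k)(h)\to\tfrac12\omega_X(h). \tag{3.10}$$
Proposition 3.4 gives the lower bound.

For sharpness, take $X=\ell_\infty^2$ and use Example 2.3. If $h=(1,-1)$, then $\sigma_E(\varepsilon h)\le\|h\|=\omega_X(h)/2$, so the left inequality is an equality. If $h=(1,0)$, part (a) and the isometric embedding $x\mapsto\varepsilon x$ show that the right inequality is an equality.

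(c) Let $\varepsilon_0,\varepsilon_1,\dots$ be independent symmetric signs on $[0,1]$. Put $u=\varepsilon_0h$ and $m_k=\varepsilon_ke_k$, and let $Y_0$ be the closed span of the $m_k$.

The norm of a linear combination of $u,m_1,m_2,\dots$ is unchanged when signs of its coefficients are changed. By convexity, multiplying the coefficients by numbers in $[-1,1]$ does not increase the norm. Hence these vectors form an unconditional basic sequence, and $Lm_k=(1-1/k)m_k$ defines an operator satisfying (3.3). Comparing coefficients shows that $F(T)=\{0\}$.

The functionals
$$\Phi_k(g)=\int_{\{\varepsilon_0=\varepsilon_k\}}\varepsilon_k\phi_k(g)+\int_{\{\varepsilon_0\ne\varepsilon_k\}}\varepsilon_k\psi_k(g)$$
have norm at most one and satisfy (3.10). So Proposition 3.4 applies. Every $T_n$ fixes $0$ and some $T_n$ equals $T$, which gives $\bigcap_nF(T_n)=\{0\}$. □

**Corollary 3.6** *For a Banach space $X$ and $1<p<\infty$, the following are equivalent:*

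(a) *the norm of $X$ is uniformly Gâteaux differentiable;*

(b) *$X\oplus_pX$ has the one-point property;*

(c) *$L^p([0,1];X)$ has the one-point property;*

(d) *$L^p([0,1];X)$ has the all-point property.*

*Proof* The space $X\oplus_pX$ is isometric to $L^p(\mu;X)$, where $\mu$ is uniform on two points. Thus (a) implies (b)–(d) by Lemma 2.4 and Theorem 3.2. If (a) fails, then $\omega_X(h)>0$ for some $h$. Theorem 3.5(b) then contradicts (b) and (c), and Theorem 3.5(c) contradicts (d). □

**Remark 3.7** Proposition 3.4 allows $\beta_n=1$, $\kappa=0$, $\alpha_n=1/(n+1)$ and $x_1=u$. The construction in Theorem 3.5(c) then gives a divergent iteration (1.3) satisfying all the conditions of [7] on the mappings and parameters. Consequently, for uniformly convex $X$, the conclusion of [7] holds in the uniformly convex space $L^p([0,1];X)$ exactly when the norm of $X$ is uniformly Gâteaux differentiable. Here $\mathcal D_C(T_n,T)=O(n^{-1/2})$, and the unperturbed iteration converges.

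### 3.3 One fixed point versus all fixed points

We now show that $X\oplus_pX$ cannot be replaced by $X$ in Corollary 3.6(b), and that (C4) and (C4′) require different geometry.

Write $|\cdot|$ and $(\cdot,\cdot)$ for the usual norm and inner product of $\ell^2$, with coordinate vectors $\delta_0,\delta_1,\dots$. Fix $0<\theta\le1/4$. For $0\le\nu\le\theta$, define a diagonal operator by
$$G_\nu\delta_0=(1+\nu)\delta_0,\qquad G_\nu\delta_i=(1-\nu-\nu^2/i)\delta_i\quad(i\ge1).$$
Let $X_\theta$ be $\ell^2$ with the norm given by
$$\|x\|^2=\max_{0\le\nu\le\theta}(G_\nu x,x)=|x|^2+\max_{0\le\nu\le\theta}\bigl(\nu A(x)-\nu^2B(x)\bigr), \tag{3.11}$$
where $A(x)=x_0^2-\sum_{i\ge1}x_i^2$ and $B(x)=\sum_{i\ge1}x_i^2/i$. The entries of $G_\nu$ lie in $[1/2,5/4]$, and
$$|x|^2\le\|x\|^2\le|x|^2+\theta x_0^2. \tag{3.12}$$
We denote the normalized duality mapping by $J$.

**Lemma 3.8** *Let $E$ be $X_\theta$ or $X_\theta\oplus_2X_\theta$. Then $E$ is uniformly convex and Fréchet smooth. Moreover, if $g_n\rightharpoonup0$ and $d,h\in E$, then*
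$$\liminf_n\bigl(\|g_n+d\|^2-\|g_n\|^2\bigr)\ge\tfrac12\|d\|^2, \tag{3.13}$$
$$\limsup_n|\langle h,J(g_n+d)\rangle|\le2\|h\|\|d\|. \tag{3.14}$$

*Proof* All assertions pass to the $\ell^2$-sum of two copies, so let $E=X_\theta$. Apply the parallelogram identity to the form that attains the maximum at $(x+y)/2$. This gives
$$\|(x+y)/2\|^2\le\tfrac12\|x\|^2+\tfrac12\|y\|^2-\tfrac18|x-y|^2,$$
and hence uniform convexity.

For $x\ne0$, the function maximized in (3.11) is strictly concave if $B(x)>0$ and strictly increasing otherwise. Its maximizer $\nu(x)$ is therefore unique, and so it is continuous in $x$. The difference $\|x+h\|^2-\|x\|^2$ lies between the values of $2(G_\nu x,h)+(G_\nu h,h)$ at $\nu=\nu(x)$ and $\nu=\nu(x+h)$. Thus the norm is Fréchet smooth, and
$$Jx=G_{\nu(x)}x,$$
where we set $\nu(0)=0$. In particular, $J$ is norm continuous.

By (3.12), $\|g_n\|^2=|g_n|^2+o(1)$ and $\|g_n+d\|^2\ge|g_n|^2+|d|^2+o(1)$. This proves (3.13). Every weak cluster point of $J(g_n+d)$ has the form $G_\nu d$, which proves (3.14). □

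**Theorem 3.9** *Let $0<\theta\le1/4$, $X=X_\theta$ and $Z=X\oplus_2X$.*

(a) *In $X$ and in $Z$, condition (P) holds whenever $F(T)\ne\emptyset$.*

(b) *$X$ has the one-point property, although its norm is not uniformly Gâteaux differentiable.*

(c) *$Z$ has the all-point property but not the one-point property.*

(d) *$L^2([0,1];X)$ has neither property.*

*Proof* (a) We use the standard argument for weakly continuous duality mappings, which needs weak continuity only at zero. For $q\in F(T)=F(TQ)$, nonexpansiveness gives $\langle z_t-fQz_t,J(z_t-q)\rangle\le0$. Hence
$$(1-\kappa)\|z_t-q\|^2\le\langle fq-q,J(z_t-q)\rangle.$$
So the curve is bounded and $z_t-TQz_t\to0$. By Lemma 2.7, every sequence $t_j\to0$ has a subsequence along which $z_{t_j}\rightharpoonup q\in F(T)$. The last display and (3.14) with $d=0$ make this convergence strong. The limit satisfies
$$\langle q-fq,J(q-q')\rangle\le0\qquad(q'\in F(T)). \tag{3.15}$$
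Adding these inequalities for two such limits $q,q'$ gives $(1-\kappa)\|q-q'\|^2\le0$. Thus the whole curve converges.

(b) Put $x^n=(1+n^{-1/2})\delta_0+\delta_n$ and $y^n=\delta_0+\delta_n$. Then $\nu(x^n)=\theta$, $\nu(y^n)=0$ and $x^n-y^n\to0$. Their norming functionals are adjacent, and the difference of their values at $\delta_0$ tends to $\theta/\sqrt2$. By Lemma 2.2, $\omega_X(\delta_0)>0$.

It remains to show that $\sigma_X\equiv0$. Let $\{\phi_n\},\{\psi_n\}$ be adjacent, with $\limsup_n\psi_n(u)\le0$. Their norms tend to one, so we may normalize them. Write $\phi_n=Jx^n$ and $\psi_n=Jy^n$, where $x^n,y^n$ now denote unit vectors. Choose unit vectors $e_n$ with $(\phi_n+\psi_n)(e_n)\to2$. Uniform convexity gives $x^n-e_n\to0$ and $y^n-e_n\to0$.

Pass to a subsequence realizing $\limsup_n\phi_n(u)$ along which
$$x^n,y^n\rightharpoonup x,\qquad \nu(x^n)\to\nu_1,\qquad \nu(y^n)\to\nu_2,\qquad A(x^n),A(y^n)\to a.$$
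Since $B$ is weakly sequentially continuous, both $\nu_1$ and $\nu_2$ maximize $\nu a-\nu^2B(x)$ on $[0,\theta]$. If $B(x)>0$, then $\nu_1=\nu_2$. If $B(x)=0$, then $x=x_0\delta_0$. In either case the weak limit $G_{\nu_1}x$ of $\phi_n$ is a positive multiple of the weak limit $G_{\nu_2}x$ of $\psi_n$. Therefore $\lim_n\phi_n(u)\le0$. So $\sigma_X(u)=0$, and Theorem 3.2 applies.

(c), (d) The negative assertions follow from (b) and Corollary 3.6. We prove that $Z$ has the all-point property.

Take admissible data satisfying (C4′), translate so that $x^*=0$, and put $u=f0$. By Proposition 3.1, it suffices to show that $v_n\to0$. By the same proposition and Lemma 2.7, the weak cluster points of $\{v_n\}$ lie in $K=F(T)\cap B_R[0]$.

*Step 1: An inequality at every point of $K$.* For $q\in K$, the subdifferential inequality for $\|\cdot\|^2$ gives
$$\|w_n-q\|^2\le(1-\alpha_n)\|T_nv_n-q\|^2+2\alpha_n\langle u-q,J(w_n-q)\rangle.$$
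By (C4′), $\|T_nv_n-q\|^2\le\|v_n-q\|^2+c_n(q)$ for a summable nonnegative sequence $c_n(q)$. Therefore
$$\|v_{n+1}-q\|^2\le\|v_n-q\|^2+\tau_n\Gamma_n(q)+c_n(q), \tag{3.16}$$
where
$$\Gamma_n(q)=2\langle u-q,J(w_n-q)\rangle-\|v_n-q\|^2.$$
Choose $M\ge1$ such that $\|u-q\|\le M$ and $\Gamma_n(q)\le M$ for all $n$ and all $q\in K$.

*Step 2: $\{v_n\}$ is relatively compact.* Let $\Lambda$ be the supremum of $\limsup_j\|v_{n_j}-v\|^2$ over all index sequences $n_j\to\infty$ for which $v_{n_j}$ has a weak limit $v$. We show that $\Lambda=0$.

Fix $s\in(0,1)$. By the definition of $\Lambda$ and (3.13), there are $n_j\to\infty$ with
$$\liminf_j\|v_{n_j}-y\|^2\ge\Lambda-s^2\qquad\text{for every }y\in Z. \tag{3.17}$$
Since $\tau_n\to0$ and $\sum_n\tau_n=\infty$, we can choose $i_j<n_j$ with $i_j\to\infty$ and $\sum_{n=i_j}^{n_j-1}\tau_n\to s$. Pass to a subsequence with $v_{i_j}\rightharpoonup q\in K$. Let $l_j$ maximize $\Gamma_n(q)$ over $i_j\le n<n_j$. Pass to a further subsequence such that $v_{l_j}\rightharpoonup q'\in K$ and all limits below exist. By the definition of $\Lambda$, $\lim_j\|v_{i_j}-q\|^2\le\Lambda$.

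Sum (3.16) at $q$ over $[i_j,l_j)$, and at $q'$ over $[l_j,n_j)$. Using (3.17), we obtain
$$\lim_j\|v_{l_j}-q\|^2\le\Lambda+Ms,\qquad \lim_j\|v_{l_j}-q'\|^2\ge\Lambda-2Ms.$$
By (3.13), it follows that
$$\|q-q'\|^2\le6Ms,\qquad \lim_j\|v_{l_j}-q\|^2\ge\Lambda-2Ms.$$
Since $w_{l_j}\rightharpoonup q'$, inequality (3.14) yields
$$\lim_j\Gamma_{l_j}(q)\le4M\sqrt{6Ms}+2Ms-\Lambda.$$

Finally, sum (3.16) at $q$ over $[i_j,n_j)$. The choice of $l_j$ and (3.17) give
$$\Lambda-s^2\le\Lambda+s\bigl(4M\sqrt{6Ms}+2Ms-\Lambda\bigr).$$
Thus $\Lambda\le s+2Ms+4M\sqrt{6Ms}$. Letting $s\downarrow0$ gives $\Lambda=0$. So every weakly convergent subsequence of $\{v_n\}$ converges strongly.

*Step 3: $v_n\to0$.* By (3.15), $\langle u,Jq\rangle\le0$ for all $q\in K$. Since $w_n-v_n\to0$, Step 2 and the continuity of $J$ give $\limsup_n\langle u,Jw_n\rangle\le0$. Apply Lemma 2.6 to (3.16) with $q=0$. □

**Remark 3.10** By (3.12), $Z$ is $\sqrt{1+\theta}$-isomorphic to a Hilbert space. Thus the passage from all fixed points in [10] to one fixed point in [1] fails in uniformly convex, Fréchet smooth spaces arbitrarily close to Hilbert space. It fails even though the regularization curve and the unperturbed algorithm converge there for every nonexpansive mapping with a fixed point. We do not know whether the equality in Theorem 3.5(a) holds in every infinite-dimensional space.

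## 4 A numerical example

We use the parameters of [1, Example 4.1] to exhibit equality in Theorem 3.2.

**Example 4.1** Let $E=\ell_\infty^2$, $C=D=[0,1]^2$, $Q=I$, $\alpha_n=1/(n+1)$, $\beta_n=1/2$ and $f_n=f\equiv(1,0)$. Define
$$T(\xi,\eta)=(\eta,\eta),\qquad T_n(\xi,\eta)=\max\bigl\{\eta,\min\{\xi,\eta+2/n\}\bigr\}\,(1,1).$$
These mappings are nonexpansive, $T_n0=0$ and $\mathcal D_C(T_n,T)\le2/n$. The regularization curve is $z_t=(t,0)$. So the data are admissible, with $x^*=0$ and $\kappa=0$.

Start from $x_1=0$, and write $x_n=(\xi_n,\eta_n)$ and $d_n=\xi_n-\eta_n$. Then $d_{n+1}=(d_n+\alpha_n)/2$. Since $d_1=0$ and $d_2=1/4$, induction gives $0\le d_n\le2/n$. Hence $T_nx_n=(\xi_n,\xi_n)$, and
$$1-\xi_n=\prod_{j=2}^n\Bigl(1-\frac1{2j}\Bigr)=\frac2{4^n}\binom{2n}{n}\longrightarrow0.$$
Thus $x_n\to(1,1)$, and the limiting error is $1=\sigma_E((1,0))$. With $T$ in place of $T_n$, the iterates are $(d_n,0)$ and converge to $x^*$. Table 1 compares the two orbits.

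**Table 1** The error $\|x_n-x^*\|$ in Example 4.1

| $n$ | with $T$ | with $T_n$ |
|---|---|---|
| 2 | 0.2500 | 0.2500 |
| 5 | 0.2354 | 0.5078 |
| 10 | 0.1149 | 0.6476 |
| 100 | 0.0101 | 0.8873 |
| 1000 | 0.0010 | 0.9643 |
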